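# Patience and Capital Deepening in General Stopping and Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a project is managed as well as stopped, a more patient decision maker may invest less and stop sooner. This paper determines when such reversals disappear in the aggregate. We consider any stochastic control problem that can be abandoned at a nonnegative salvage value, and in which bounded quantities of a capital good are bought at finitely many dates. Firms face different prices for the good, and a high enough initial price deters entry. If user costs have an increasing density below that price, greater patience raises aggregate cumulated investment at every date. The technology needs no Markov, convexity, monotonicity or complementarity property. The density condition is also necessary: under any other distribution, a small cut in interest rates lowers aggregate capital for some deterministic project. When the good is a fee for staying in business, the same condition implies that patience lengthens lifetimes in the sense of second-order stochastic dominance. No distribution guarantees first-order dominance. We also characterize the response of certainty-equivalent lifetimes when firms differ only in a constant operating cost, and we show that the values of abandonable projects are exactly the nonnegative, decreasing, convex functions of the interest rate.

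**Key words:** aggregation, capital deepening, comparative statics, discounting, optimal control, optimal stopping, patience, reswitching

**JEL classification:** C61, D21, D25, E22, G31

## 1 Introduction

Does a lower interest rate lead firms to hold more capital and to stay in business longer? Much of macroeconomics and corporate finance assumes so. Yet a firm that chooses among techniques may respond in either direction, as the reswitching debate made clear (Samuelson, 1966; Mas-Colell, 1989).

Arrow and Levhari (1969) showed that the option to abandon a deterministic project makes its *value* decreasing in the interest rate. Quah and Strulovici (2009, 2013) extended this to arbitrary stochastic control problems, and showed that patience delays stopping whenever stopping is the only decision. With control, however, their results on the paths of *decisions* require much more structure, such as a one-dimensional state and monotone payoffs, and they give an example in which the more patient manager stops first. Other positive results rest on complementarity (Amir, 1996; Light, 2021), as does the theory of costly adjustment in Dekel, Quah, and Sinander (2025). So the microeconomic foundation for a downward-sloping demand for capital, which motivated this literature, has been missing for general technologies.

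We provide one at the level of an industry. Consider any abandonable project with nonnegative salvage values, which buys bounded quantities of a capital good at finitely many dates. By its capital stock we mean its cumulated purchases. Our first result is an identity (Theorem 1). As a function of user costs, the response of the expected stock to patience is minus the divergence of a *nonnegative* vector field. The components of this field add up to the gain in the project's value. This holds at every date and for every technology.

Now let firms differ in their user costs, and suppose that a high enough initial price deters entry. If the density of user costs is increasing below that price, the identity implies that patience raises the aggregate capital stock at every date (Theorem 2). The condition is strong, but it cannot be weakened: every other distribution admits a project for which a small cut in interest rates lowers the aggregate stock (Theorem 3).

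The same theorem settles the question of duration. Take the good to be a fee paid in each period of operation. Under the density condition, patience shifts the distribution of lifetimes up in the sense of second-order stochastic dominance. First-order dominance, which holds in pure stopping problems, is guaranteed by no distribution once there is control. If firms differ only in a constant operating cost, a second-order comparison still holds for certainty-equivalent lifetimes, and it is the only restriction on them (Theorem 4).

The idea that a monotone density can turn irregular individual behavior into an aggregate law is due to Hildenbrand (1983), who applied it to income effects. Houthakker (1955) and Novshek and Sonnenschein (1979) are earlier uses of heterogeneity and of the entry margin. For purchases made at date zero, that idea and value monotonicity suffice. Later purchases are the difficulty, because patience raises the weight on their cost as well as on their return. The new step is Lemma 2, which splits the gain in value so that this cost effect is absorbed.

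We give three applications. (1) The value of an abandonable project is not only decreasing but convex in the interest rate, and these properties, with nonnegativity, characterize it. (2) Capital deepening holds good by good with many capital goods, provided each satisfies our conditions. (3) The duration results cover bankruptcy with risk shifting and experimentation with controlled intensity. Throughout, prices are held fixed when discounting changes, and firms that do not enter count as having zero capital and zero life.

## 2 Managed Projects

A *discount function* is a continuous, positive function on $[0,\infty)$ that equals one at zero. Following Quah and Strulovici (2009), $\beta$ is *more patient* than $\alpha$ if $\gamma=\beta/\alpha$ is increasing. ("Increasing" and "decreasing" are meant weakly.) We fix such a pair, and dates $0=t_0<t_1<\dots<t_m$.

A *project* is a nonempty set of controls. Each control specifies a filtered probability space and, on it:

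- an adapted cumulative cash flow $X$, right-continuous and of locally finite variation;
- a progressively measurable salvage value $G\ge0$, with $G_0=0$;
- adapted purchases $I_0,\dots,I_m\in[0,\bar I]$ of a capital good at the dates $t_0,\dots,t_m$, where $\bar I$ is common to all controls.

State variables, information, other inputs and adjustment costs enter only through these objects, and are unrestricted. A *plan* $\pi$ is a control together with a stopping time $\tau\in[0,\infty]$. Given prices $p=(p_0,\dots,p_m)$ and a weight function $\kappa$, its payoff is

$$J_\kappa(\pi)=E\Big[\int_{[0,\tau)}\kappa\,dX-\sum_{j:\,t_j<\tau}\kappa(t_j)\,p_jI_j+\kappa(\tau)G_\tau 1_{\tau<\infty}\Big]. \tag{1}$$

Let $W_\kappa=\sup_\pi J_\kappa(\pi)$. Choosing $\tau=0$ means not entering, so $W_\kappa\ge0$. We assume that the payments of each plan are absolutely integrable under $\beta$, and that $W_\beta$ is finite. Since $J_\kappa$ is linear in $\kappa$ and affine in $p$, the value is convex in each. It is Lipschitz in $p$ because purchases are bounded.

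Call $\rho$ a *survival function* if it is continuous, nonnegative and decreasing, with $\rho(0)=1$. Every weight function used below is $\beta$ times a survival function. In particular, $\alpha=\beta/\gamma$ is one of them.

Let $Y_\kappa(s)$ be the expected $\kappa$-value of those payments of $\pi$ that fall strictly before $s$, with $Y_\kappa(\infty)=J_\kappa(\pi)$. Let $\pi^s$ be the same plan with $\tau$ replaced by $\tau\wedge s$. Because $G\ge0$,

$$Y_\kappa(s)\le J_\kappa(\pi^s)\le W_\kappa. \tag{2}$$

The next lemma is the value monotonicity theorem of Quah and Strulovici (2009, Theorems 2 and 7), for nonnegative salvage values. We include a proof because we need weights that may vanish.

**Lemma 1** *If $\rho$ is a survival function, then $W_{\rho\kappa}\le W_\kappa$.*

*Proof.* Let $\nu$ be the probability measure on $(0,\infty]$ with $\nu((t,\infty])=\rho(t)$. By Fubini's theorem, $J_{\rho\kappa}(\pi)=\int Y_\kappa(s)\,\nu(ds)$. Now apply (2). ■

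Our converses use one device. Suppose that $\gamma(T)>1$ and $b\ge0$. A *loan of worth $b$ maturing at $T$* pays out $M$ at date zero. It has salvage value $(b+M)/\beta(T)$ at date $T$, and zero at all other dates. Held until $T$, it is worth $b$ under $\beta$ and $(b+M)/\gamma(T)-M$ under $\alpha$. We always choose $M$ so large that the second number is negative. Stopping at any other date yields at most zero.

## 3 Patience and Aggregate Capital

The *capital stock* at date $t_j$ is

$$K_j=\sum_{i\le j}I_i\,1_{\tau>t_i}.$$

This is a perpetual-inventory measure: past purchases are not written off at abandonment. Depreciation at rate $d$ is covered by a change of units, replacing $I_i$ by $e^{dt_i}I_i$ and $p_i$ by $e^{-dt_i}p_i$.

We index firms by $q_j=\alpha(t_j)p_j$. These numbers stay fixed when the discount function changes to $\beta$. The *user costs* are

$$z_j=q_j-q_{j+1},\qquad q_{m+1}=0.$$

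They are the user costs of Jorgenson (1963), in present value under $\alpha$: total spending on the good is worth $\sum_j z_jK_j$. Raising $z_j$ alone moves $q$ in the direction $v_j=(1,\dots,1,0,\dots,0)$, whose last 1 is in position $j$. We write

$$d_i=\partial/\partial q_i,\qquad \partial_j=d_0+\dots+d_j,\qquad g_i=\gamma(t_i).$$

Thus $\partial_j$ is the derivative with respect to $z_j$.

Let $K_j^\alpha(q)$ and $K_j^\beta(q)$ be the expected stocks under optimal plans. The payoff of an optimal plan is a supporting affine function of the value. Hence, wherever the values are differentiable, and so almost everywhere,

$$K_j^\alpha=-\partial_jW_\alpha,\qquad K_j^\beta=-\sum_{i\le j}\frac{d_iW_\beta}{g_i}. \tag{3}$$

If no optimal plan exists, (3) gives the limit of expected stocks along any maximizing sequence, and we use it as the definition.

### 3.1 The Response of a Single Project

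**Theorem 1 (Divergence Identity)** *For each $j$ there are nonnegative Lipschitz functions $H_{0j},\dots,H_{jj}$ of $q$ such that*

$$\sum_{i\le j}H_{ij}=W_\beta-W_\alpha$$

*and, almost everywhere,*

$$K_j^\beta-K_j^\alpha=-\sum_{i\le j}\partial_iH_{ij}. \tag{4}$$

The obstacle is the factor $1/g_i$ in (3). Without it, Lemma 1 would give the result at once. We deal with it by raising patience one period at a time. For $l=0,\dots,m$, let

$$\kappa_l(t)=\alpha(t)\,\gamma(t\wedge t_l),\qquad V_l=W_{\kappa_l},$$

so that $V_0=W_\alpha$. For $l\ge1$, let $w_l=g_{l-1}/g_l\in(0,1]$.

**Lemma 2** *If $w_l<1$, there is a Lipschitz function $Z_l$, which does not depend on $q_l,\dots,q_m$, such that*

$$Z_l\le V_l\qquad\text{and}\qquad V_{l-1}\le w_lV_l+(1-w_l)Z_l.$$

*Proof.* The ratio $\kappa_{l-1}/\kappa_l$ decreases from $1$ to $w_l$, and equals $w_l$ from $t_l$ on. Therefore

$$\rho=\frac{\kappa_{l-1}/\kappa_l-w_l}{1-w_l}$$

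is a survival function that vanishes from $t_l$ on. Let $Z_l=W_{\rho\kappa_l}$. It gives zero weight to the purchases at $t_l,\dots,t_m$, so it does not depend on their prices. The first inequality is Lemma 1. The second follows from the convexity of $W$ in the weight function, since $\kappa_{l-1}=w_l\kappa_l+(1-w_l)\rho\kappa_l$. ■

*Proof of Theorem 1.* Fix $j$. Define the operators

$$D_l=\sum_{i\le j}\frac{d_i}{g_{\min(i,l)}}\quad(0\le l\le j),\qquad C_l=\sum_{i<l}\frac{d_i}{g_i}\quad(1\le l\le j).$$

By (3), $K_j^\alpha=-D_0V_0$ and $K_j^\beta=-D_jW_\beta$. Comparing coefficients shows that

$$D_l=w_lD_{l-1}+(1-w_l)C_l. \tag{5}$$

For $1\le l\le j$ with $w_l<1$, let

$$P_l=w_lV_l+(1-w_l)Z_l-V_{l-1},\qquad Q_l=(1-w_l)(V_l-Z_l).$$

Both functions are nonnegative by Lemma 2, and $P_l+Q_l=V_l-V_{l-1}$. Since $Z_l$ does not depend on $q_l,\dots,q_m$, we have $D_{l-1}Z_l=C_lZ_l$. The terms in $Z_l$ therefore cancel in $D_{l-1}P_l+C_lQ_l$, and (5) gives, almost everywhere,

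$$D_{l-1}P_l+C_lQ_l=D_lV_l-D_{l-1}V_{l-1}. \tag{6}$$

If $w_l=1$, then $V_l=V_{l-1}$ and $D_l=D_{l-1}$, so (6) holds with $P_l=Q_l=0$. Summing over $l$,

$$K_j^\alpha-K_j^\beta=D_j(W_\beta-V_j)+\sum_{l=1}^{j}\big(D_{l-1}P_l+C_lQ_l\big). \tag{7}$$

The function $W_\beta-V_j$ is nonnegative by Lemma 1. So all the functions differentiated in (7) are nonnegative, and they sum to $W_\beta-W_\alpha$.

Each operator in (7) has the form $\sum_{i\le j}a_id_i$, with $1=a_0\ge a_1\ge\dots\ge a_j\ge a_{j+1}=0$. It therefore equals $\sum_{i\le j}(a_i-a_{i+1})\partial_i$, which is a convex combination of $\partial_0,\dots,\partial_j$. Let $H_{ij}$ be the sum of the functions in (7), each multiplied by the weight that its operator puts on $\partial_i$. These functions have the required properties. ■

### 3.2 Aggregation

Let $\mathcal P=(0,\infty)^{m+1}$. A number $\bar q\in(0,\infty)$ is a *choke price* if $W_\beta(q)=0$ for all $q\in\mathcal P$ with $q_0\ge\bar q$. A choke price exists, for example, if date-zero information is trivial and entry requires buying at least some fixed positive quantity of the good.

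Firms with $q_0\ge\bar q$ stay out under both discount functions. We therefore describe a population by a finite measure $\mu$ on

$$R=\{q\in\mathcal P: q_0<\bar q\}.$$

Aggregate capital is $\bar K_j^\alpha=\int K_j^\alpha\,d\mu$, and likewise for $\beta$. Densities are set to zero outside $R$. A density $f$ is *increasing in user costs* if

$$f(q-xv_i)\le f(q)\qquad\text{for all }q\in R,\ x>0,\ 0\le i\le m.$$

**Theorem 2 (Aggregate Capital Deepening)** *Suppose that the project has choke price $\bar q$ and that $\mu$ has a density $f$ that is increasing in user costs. Then*

$$\bar K_j^\beta\ge\bar K_j^\alpha\qquad\text{for every }j.$$

*More generally, suppose that for some real $\theta$ the density satisfies $f(q-xv_i)\le e^{-\theta x}f(q)$ for all $q\in R$, $x>0$ and $i$. Then, for every $j$,*

$$\bar K_j^\beta-\bar K_j^\alpha\ \ge\ \theta\int(W_\beta-W_\alpha)\,d\mu. \tag{8}$$

*Proof.* Let $H=H_{ij}$. Since $0\le H\le W_\beta$, the function $H$ is bounded on $\mathcal P$ and vanishes on $\mathcal P\setminus R$. For $x>0$, a change of variables gives

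$$\int_R\big[H(q)-H(q+xv_i)\big]f(q)\,dq=\int_RH(q)\big[f(q)-f(q-xv_i)\big]dq\ \ge\ (1-e^{-\theta x})\int H\,d\mu.$$

Divide by $x$ and let $x\to0$. As $H$ is Lipschitz, dominated convergence yields $-\int\partial_iH\,d\mu\ge\theta\int H\,d\mu$. Summing over $i\le j$ and using Theorem 1 gives (8). The first claim is the case $\theta=0$. ■

The density condition holds if user costs are independent and nonnegative, and each has an increasing density on $[0,\bar q]$. Uniform densities qualify. So do the power densities $z^{\xi-1}$ with $\xi\ge1$, which arise when the efficiency $1/z$ has a Pareto distribution. The condition also holds if the prices are independent, $q_i$ is exponential with rate $\lambda_i$ for $i\ge1$, and the density of $q_0$ grows at rate at least $\sum_i\lambda_i$ below $\bar q$.

When the condition fails, (8) with $\theta<0$ bounds the size of any aggregate reversal. The theorem also restricts a single project. Take $f$ uniform on the part of $R$ where $z\ge z^0$, for some $z^0\ge0$. Then, in total, the capital that patience removes at some of these user costs is at least made up at others.

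### 3.3 The Density Condition Is Necessary

We now allow any finite measure $\mu$ on $R$, including one concentrated on a set of lower dimension. Fix $\alpha$ and a date $T>t_m$.

**Theorem 3 (Necessity)** *Suppose that $\mu$ does not have a density that is increasing in user costs. Then there are $j$ and $\eta>0$ with the following property. For every more patient $\beta$ with $1<\gamma(T)<1+\eta$, there is a deterministic project with choke price $\bar q$ for which $\bar K_j^\beta<\bar K_j^\alpha$, however optimal plans are (measurably) selected.*

The theorem covers, in particular, every sufficiently small cut in a constant interest rate.

**Lemma 3** *Suppose that $\int\partial_jh\,d\mu\le0$ for every $j$ and every smooth $h\ge0$ with compact support in $R$. Then $\mu$ has a density that is increasing in user costs.*

*Proof.* On any compact subset of the open convex set $R$, sufficiently fine mollifications $f_n$ of $\mu$ satisfy $\partial_jf_n\ge0$ for all $j$. So $f_n(q)$ is at most the average of $f_n$ over a small box of higher user costs. That average is at most $\mu(R)$ divided by the volume of the box. The $f_n$ are thus locally uniformly bounded, and $\mu$ has a density. This density equals $\limsup_nf_n$ almost everywhere, and $\limsup_n f_n$ is increasing in user costs. ■

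*Proof of Theorem 3.* By Lemma 3 there are $j$ and a smooth $h\ge0$, compactly supported in $R$, with $\int\partial_jh\,d\mu>0$. Let

$$\phi(q)=a-q_0+\delta\sum_{i=0}^me^{-q_i}.$$

Choose $a$ larger than every value of $q_0$ on the support of $h$, and choose $\delta>0$, so that $a+(m+1)\delta<\bar q$. Then $\phi>0$ on that support. Perturbing $a$ if necessary, we may assume that $\mu\{\phi=0\}=0$. For small $\varepsilon>0$, the function $\tilde\phi=\phi+\varepsilon h$ is convex, and its partial derivatives are negative and bounded on $\mathcal P$, as are those of $\phi$.

For $y\in\mathcal P$, write the tangent planes of $\phi$ and $\tilde\phi$ at $y$ as $b^y-I^y\cdot q$ and $\tilde b^y-\tilde I^y\cdot q$. The vectors $I^y,\tilde I^y$ and the numbers $b^y,\tilde b^y$ are positive and bounded. The project has two controls for each $y$:

- The first buys $I^y$, has no cash flow, and has salvage value $b^y/\alpha(T)$ at $T$ and zero at other dates.
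- The second buys $\tilde I^y$ and makes a loan of worth $\tilde b^y$ maturing at $T$.

Stopping at a date other than $T$ yields at most zero. Writing $gq=(g_iq_i)_i$, we obtain on $\mathcal P$

$$W_\alpha(q)=\max\{0,\phi(q)\},\qquad W_\beta(q)=\max\Big\{0,\ \gamma(T)\,\phi\Big(\frac{gq}{\gamma(T)}\Big),\ \tilde\phi(gq)\Big\},$$

and both suprema are attained. Since $g_0=1$, the number $\bar q$ is a choke price as soon as $\gamma(T)\,(a+(m+1)\delta)<\bar q$.

Take any sequence of more patient discount functions with $\gamma(T)>1$ and $\gamma(T)\to1$. Then $g_i\to1$ for all $i$, and $W_\beta$ converges pointwise on $\mathcal P$ to $U=W_\alpha+\varepsilon h$. The function $U$ is differentiable $\mu$-almost everywhere.

If a $\beta$-optimal plan at $q$ makes the purchases $I$, then $-gI$ is a subgradient of $W_\beta$ at $q$. When finite convex functions converge pointwise on an open convex set, their subgradients converge to the gradient of the limit wherever that gradient exists (Rockafellar, 1970, Theorem 24.5). By bounded convergence,

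$$\bar K_j^\beta\ \longrightarrow\ -\int\partial_jU\,d\mu=\bar K_j^\alpha-\varepsilon\int\partial_jh\,d\mu<\bar K_j^\alpha.$$

Since the sequence and the selections were arbitrary, a suitable $\eta$ exists. ■

## 4 Patience and the Duration of Projects

### 4.1 Lifetimes

In a *fee project*, every control has $I_j=1$ for all $j$. The price $p_j$ is then a fixed cost of operating beyond $t_j$, such as a rent or a coupon. The rest of the project remains arbitrary. Its *lifetime* $L=\#\{j:t_j<\tau\}$ is the number of periods that it begins.

**Corollary 1 (Second-Order Dominance)** *Suppose that a fee project has choke price $\bar q$ and that $\mu$ has a density that is increasing in user costs. Then, for every increasing concave $\psi$, the aggregate $\int E[\psi(L)]\,d\mu$ is at least as large under $\beta$ as under $\alpha$.*

*Proof.* Here $K_j=\min\{L,j+1\}$. On $\{0,\dots,m+1\}$, every increasing concave function is a constant plus a nonnegative combination of the functions $\min\{\cdot,j+1\}$. Apply Theorem 2. ■

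The comparison concerns realized, undiscounted lifetimes. In particular, mean lifetime rises with patience.

### 4.2 A Counterexample to First-Order Dominance

Let $m\ge1$, and let $\mu$ be any nonzero population. Choose $a<\bar q$ and $C$ such that the set $\{q_0<a,\ q_1<C\}$ has positive mass. Choose dates $0<s<t_1<T$, with $T<t_2$ if $m\ge2$. Take any $\beta$ with $\gamma(s)>1$ and $\gamma(T)a<\bar q$, and then $\epsilon\in(0,1)$ with $\gamma(T)(a+\epsilon C)<\bar q$.

Consider a fee project with two controls. The first has no cash flow, and a coin is tossed at $s$. With probability $1-\epsilon$, a salvage value worth $a/(1-\epsilon)$ under $\alpha$ is available at $s$. Otherwise, a salvage value worth $C$ under $\alpha$ is available at $T$. The second control is a loan of worth $\bar q$ maturing at $s$.

Under $\alpha$, every firm in the chosen set uses the first control and operates beyond $t_1$ with probability $\epsilon$. Under $\beta$, the first control yields at most $\max\{0,\gamma(T)(a+\epsilon C)-q_0\}$, while the second yields $\bar q-q_0$. So $\bar q$ is a choke price, and every firm in $R$ uses the second control and stops at $s$.

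Patience thus reduces the mass of firms operating beyond $t_1$ from a positive number to zero. No population guarantees first-order dominance of lifetimes. For the same reason, Theorem 2 cannot be strengthened from stocks to investment at each date.

### 4.3 A Single Cost Parameter

Suppose now that prices are fixed, and that firms differ only in an operating cost $c\ge0$, paid per unit of time until $\tau$. Assume that $\beta$ is integrable and that $W_\beta(\bar c)=0$ for some $\bar c$. Let

$$A(t)=\int_0^t\alpha,\qquad B(t)=\int_0^t\beta.$$

The *certainty-equivalent lifetime* $T_\alpha(c)\in[0,\infty]$ solves $A(T_\alpha(c))=E[A(\tau)]$ at an optimal plan. It is the sure lifetime with the same discounted length, and it equals $\tau$ in a deterministic project. Formally, we define it by $A(T_\alpha(c))=-W_\alpha'(c)$, using the right derivative. Define $T_\beta$ from $B$ and $W_\beta$ in the same way. Both functions are decreasing, and

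$$W_\alpha(c)=\int_c^{\bar c}A(T_\alpha(y))\,dy,\qquad W_\beta(c)=\int_c^{\bar c}B(T_\beta(y))\,dy. \tag{9}$$

Lemma 1 compares these two integrals, but they measure lifetimes on different scales. The next theorem uses one scale for both.

**Theorem 4** *Under the assumptions of this subsection,*

$$\int_c^{\bar c}B(T_\beta(y))\,dy\ \ge\ \int_c^{\bar c}B(T_\alpha(y))\,dy\qquad\text{for all }c\in[0,\bar c]. \tag{10}$$

*Conversely, if $\gamma$ is strictly increasing, any two bounded, nonnegative, decreasing functions on $[0,\bar c]$ that satisfy (10) are, almost everywhere, the lifetimes of some deterministic project.*

*Proof.* Suppose first that $\gamma$ is bounded. Fix $c$ and a plan with $J_\alpha(\pi)\ge W_\alpha(c)-\varepsilon$. By Fubini's theorem,

$$J_\beta(\pi)=J_\alpha(\pi)+\int_0^\infty\big[J_\alpha(\pi)-Y_\alpha(s)\big]\,d\gamma(s). \tag{11}$$

The plan $\pi^s$ operates for at most $s$ units of time, and it is also available to a firm with cost $c'\in[c,\bar c]$. Hence, by (2),

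$$Y_\alpha(s)\le W_\alpha(c')+(c'-c)A(s).$$

Use (9), and choose $c'$ to be the point at which the decreasing function $T_\alpha$ crosses $s$ (an endpoint if there is no crossing). This gives

$$J_\alpha(\pi)-Y_\alpha(s)\ \ge\ \int_c^{\bar c}\big(A(T_\alpha(y))-A(s)\big)^+dy-\varepsilon.$$

For every $T$ we have $A(T)+\int_0^\infty(A(T)-A(s))^+d\gamma(s)=B(T)$. Substituting in (11),

$$W_\beta(c)\ge\int_c^{\bar c}B(T_\alpha(y))\,dy-\varepsilon\sup\gamma.$$

Letting $\varepsilon\to0$ and using (9) proves (10). If $\gamma$ is unbounded, apply the last inequality to $\alpha\min\{\gamma,n\}$, whose value is at most $W_\beta$ by Lemma 1. Let $\varepsilon\to0$, and then $n\to\infty$.

For the converse, let $U(c)$ be the left side of (10). Give the project one control whose cash flow rate at $t$ is the length of the interval $\{y\in[0,\bar c]:T_\alpha(y)>t\}$. This rate decreases in $t$, and optimal stopping yields $\int_c^{\bar c}A(T_\alpha)$ under $\alpha$ and $\int_c^{\bar c}B(T_\alpha)$ under $\beta$.

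For each $y$ with $T_\beta(y)>0$, add a loan of worth $U(y)+yB(T_\beta(y))$ maturing at $T_\beta(y)$. The loans are useless under $\alpha$. Under $\beta$, their payoffs net of operating costs are supporting lines of the convex function $U$, with one line at each point where $U$ is positive. By (10), it follows that $W_\beta=U$. Differentiating the two values recovers the given lifetimes. ■

Inequality (10) is again a second-order comparison. Let $f\ge0$ be a bounded increasing density on $[0,\bar c]$, and let $\psi$ be increasing, concave and continuously differentiable. Write $x_\alpha=B(T_\alpha)$ and $x_\beta=B(T_\beta)$. Then

$$\int\big[\psi(x_\beta)-\psi(x_\alpha)\big]f\ \ge\ \int\psi'(x_\beta)\,f\,(x_\beta-x_\alpha)\ \ge\ 0.$$

The last step holds because $\psi'(x_\beta)f$ is nonnegative and increasing in the cost, and all the tail integrals of $x_\beta-x_\alpha$ are nonnegative.

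This puts the counterexample of Quah and Strulovici (2009, Section 3.3) in perspective. Patience can shorten a managed project over some range of costs, but it must then lengthen the project at higher costs.

## 5 Applications

### 5.1 Internal Rate of Return and the Investment Schedule

Let $W(r)$ be the value of a project under the discount function $e^{-rt}$. Assume that the integrability and finiteness conditions of Section 2 hold for every $r>0$. Arrow and Levhari (1969) and Quah and Strulovici (2009) show that $W$ is decreasing. The argument of Lemma 2 gives more.

**Theorem 5** *A real function on $(0,\infty)$ is the value of some project if and only if it is nonnegative, decreasing and convex.*

*Proof.* Only convexity remains to be shown in the "only if" part. Let $r=wr_1+(1-w)r_2$, with $0<w<1$ and $\Delta=r_2-r_1>0$. Then

$$e^{-rt}=w\,\rho(t)e^{-r_1t}+(1-w)e^{-r_2t},\qquad \rho(t)=\frac{e^{-(1-w)\Delta t}-(1-w)e^{-\Delta t}}{w}.$$

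The function $\rho$ is positive, $\rho(0)=1$, and $w\rho'(t)=(1-w)\Delta\,(e^{-\Delta t}-e^{-(1-w)\Delta t})\le0$. So $\rho$ is a survival function. Convexity in the weight function and Lemma 1 give $W(r)\le wW(r_1)+(1-w)W(r_2)$.

Conversely, a nonnegative, decreasing, convex function is the supremum of the functions $a(1-r/k)^+$, with $a\ge0$ and $k>0$, that lie below it. For each such function and each $\epsilon>0$, include a control with an outlay at zero and a salvage value at $\epsilon$, whose present value is

$$a\,\frac{e^{-r\epsilon}-e^{-k\epsilon}}{1-e^{-k\epsilon}}.$$

This expression is convex and decreasing in $r$, equals $a$ at $r=0$, and vanishes at $r=k$. Its positive part therefore lies below $a(1-r/k)^+$, and converges to it as $\epsilon\to0$. The resulting project has the required value. ■

Convexity is immediate when all cash flows are nonnegative, and it is related to Hicks's (1939) observation that lower interest lengthens the average period of a plan. Here cash flows may change sign arbitrarily often. If $W$ reaches zero, it is strictly decreasing up to that rate, which is the project's internal rate of return.

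**Corollary 2** *Suppose that firms differ only in the initial price $p_0$, which has an increasing density $f$ on $(0,\bar q)$, and that the project has value zero when $p_0=\bar q$ and $r=r_0$. Then aggregate initial investment is decreasing and convex in $r$ on $[r_0,\infty)$.*

*Proof.* As in the proof of Theorem 2, aggregate initial investment equals

$$\lim_{x\downarrow0}\ \frac1x\int_0^{\bar q}W(r,p_0)\,\big[f(p_0)-f(p_0-x)\big]\,dp_0 .$$

By Theorem 5, this is a limit of nonnegative mixtures of decreasing convex functions of $r$. ■

Entry is a now-or-never choice here. Chetty (2007) shows that the investment schedule can bend backward when entry can be delayed.

### 5.2 Capital Deepening with Many Goods

Let a project use several capital goods, with any pattern of substitution, nonconvexity and uncertainty. Suppose that each good has a choke price and that, conditional on the prices of the other goods, its prices have a density that is increasing in user costs. Absorb spending on the other goods into $X$, apply Theorem 2, and integrate over their prices. Greater patience then raises the aggregate stock of *every* good, in physical units, at *every* date, even if individual firms reswitch.

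The density condition need only be checked at the highest interest rates under consideration. A user-cost direction for a more patient discount function is a convex combination of the $v_i$, so the condition carries over to lower rates.

If equal cohorts of potential firms arrive in each period and the dates $t_j$ are equally spaced, steady-state purchases per period equal the undepreciated total $\bar K_m$. Under the conditions of Theorem 2, steady-state investment therefore falls as the interest rate rises.

### 5.3 Bankruptcy and Experimentation

Let shareholders choose when to default, and also control the drift, volatility and jumps of a firm's assets, which may be multidimensional. Their coupon is the operating cost of Section 4.3. If $\beta$ is integrable and a large enough coupon makes equity worthless, Theorem 4 applies. A lower interest rate may hasten the default of particular firms, but across coupons with an increasing density it lengthens certainty-equivalent lifetimes in the second-order sense. If coupons are paid at discrete dates and satisfy the conditions of Corollary 1, the conclusion holds for realized lifetimes.

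The same statements apply to an experimenter who controls how fast and about what she learns, and who can retire to a safe arm. The cost $c$ is then the safe payoff that she forgoes while experimenting.
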